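# Ethical Supervisors Based on Actual Causality: a Dichotomy for Moral Prescriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actual causality was brought into action languages so that a supervisor could judge each action of an agent by what it causes. We determine when such judgements can be combined with planning. The setting is the propositional action language and the NESS causal relation of Sarmiento et al., with no bound on plan length and with the values of consequences written in binary. A prescription is any fixed non-empty set of acceptable totals of consequences, and it must be met by every action of a plan. We prove that the existence of a permissible plan is in PSPACE, the class of classical planning, if and only if the prescription stops counting beyond some threshold. No complexity assumption is needed. For prescriptions that are monotone and definable in linear arithmetic, the problem is either PSPACE-complete or undecidable. In the second case, which includes the principle of benefits vs. costs, there is a single finite task that has no computable supervisor. Judging the plan as a whole restores membership in PSPACE for every prescription definable in linear arithmetic.

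## 1 Introduction

An ethical supervisor is a component that keeps the actions of an agent within given moral prescriptions. Building one is the goal of Sarmiento et al. (2022). Since most prescriptions refer to consequences, these authors formalise the NESS test (Wright, 1985) in an action language and give a logic program that computes what each action of a scenario causes. They expect their tool to extend easily to planning. A supervisor needs this extension. The consequences of an action depend on what is done afterwards, so an action can be allowed only if some acceptable continuation exists.

This paper determines when the extension is possible. We keep their action language and causal relation, and drop the fixed time horizon. We consider every prescription that judges an action by the totals of the different kinds of consequences it causes, values being written in binary. Call such a prescription *bounded* if, beyond some threshold, larger totals no longer affect its verdict. We prove three results.

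1. The existence of a permissible plan is PSPACE-complete for every bounded prescription, and is outside PSPACE for every other one (Theorem 1).
2. If an unbounded prescription is monotone and definable in linear arithmetic, the problem is undecidable, and some fixed finite task has no computable supervisor (Theorem 2).
3. If the plan is judged as a whole, the problem is in PSPACE for every prescription definable in linear arithmetic (Theorem 3).

Section 2 discusses earlier work and gives two examples. Section 3 recalls the action language, and Section 4 defines causes, prescriptions and supervisors. Section 5 presents the first result and Section 6 the other two. Section 7 concludes. All proofs are in the Appendix.

## 2 Supervision in Computational Ethics

Several prescriptions formalised by Berreby et al. (2017) judge an action by its own consequences. The *prohibition of purely detrimental actions* rejects an action that causes harm and no good. A *code of conduct* can forbid causing certain kinds of events. The *principle of benefits vs. costs* rejects an action whose harms outweigh its benefits, and the same requirement is one condition of the *doctrine of double effect*. On a given scenario, all of these tests are easy to apply. Other prescriptions, such as act utilitarianism, compare an action with its alternatives. They are outside our classification.

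Earlier complexity results concern particular principles or languages. Lindner et al. (2019) study the cost of judging a given plan. Grandi et al. (2022) express values in linear temporal logic and obtain PSPACE-complete problems. Stenseke (2023) surveys the area. Englert et al. (2014) construct a moral choice that no algorithm can always make correctly, by asking the agent to judge an arbitrary program. Our worlds have finitely many states, so reachability in them is decidable. Any further difficulty is due to the prescription.

**Example 1 (*pollution: weighing*).** We adapt the factories of Sarmiento et al. (2022). Launching a factory at time $t$ opens two medicine lines and two wastewater outlets. Each day, an open line delivers one unit of benefit and an open outlet one unit of harm. Later actions at times $t_1<t_2<t_3<t_4$ close the first outlet, the first line, the second line and the second outlet. The launch causes a benefit $t_2+t_3-2t$ and a harm $t_1+t_4-2t$. It satisfies the principle of benefits vs. costs iff $t_4-t_3\le t_2-t_1$.

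Here the prescription compares two durations that no state records. Such comparisons are a known source of undecidability. Counter machines have been encoded in stopwatch automata (Henzinger et al., 1998) and weighted automata (Almagor et al., 2011), and temporal logics with accumulated weights are undecidable in general (Boker et al., 2011; Baier et al., 2014). Our simulation of counters borrows from this line of work. What we add on this point is that *every* monotone, linear, unbounded prescription contains such a comparison.

**Example 2 (*pollution: mixing*).** Successive launches discharge into a network of basins, whose contents flow and mix. A fault at a water plant counts once against each launch that contributed to it, whatever the number of routes involved. Different launches may have reached different sets of basins.

A procedure that follows each launch forward may have to store exponentially many sets of basins. We shall see that this cost can be avoided for bounded prescriptions, and that polynomial space is insufficient for all others.

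## 3 Action Language Semantics

We use the language of Sarmiento et al. (2022), without a final time point. Let $\mathbb F$ be a finite set of fluents. A set of literals is *coherent* if it contains no complementary pair. A *state* is a coherent set containing $f$ or $\neg f$ for each $f\in\mathbb F$.

**Definition 1 (context $\kappa$).** A context consists of:

- the fluents $\mathbb F$ and an initial state $S_0$;
- a finite set of events, divided into actions $\mathbb A$ and exogenous events $\mathbb U$, with a strict partial order $>$ of priority;
- a precondition $pre(a)$ for each action and a trigger $tri(u)$ for each exogenous event, in subsumption minimal, tautology free disjunctive normal form;
- a coherent set of literals $\mathit{eff}(e)$ for each event.

Given a state $S$ and a set $A\subseteq\mathbb A$, the set $E$ of events that occur consists of $A$ and of each $u\in\mathbb U$ such that $S\vDash tri(u)$ and no $e\in E$ has $e>u$. This determines $E$ by induction along $>$. The step $A$ is *legal* if the preconditions of its actions hold, no two events of $E$ are comparable, and the union of their effects is coherent. In the next state these effects hold and all other fluents are unchanged.

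**Definition 2 (scenario $\sigma$).** A scenario is a finite sequence $A_0,\dots,A_{N-1}$ of legal steps from $S_0$. Steps may be empty. We write $S_0,\dots,S_N$ for its states and $E_0,\dots,E_{N-1}$ for its sets of events. An *occurrence* is a pair $(e,t)$ with $e\in E_t$.

## 4 Actual Causality and Moral Prescriptions

Let $sup(u,S)$ be the set of literals in those disjuncts of $tri(u)$ that are true in $S$.

**Definition 3 (actual cause).** An occurrence $(e,t)$ is a *direct NESS-cause* of a literal $l$ at time $t'>t$ if $l\in \mathit{eff}(e)\setminus S_t$ and $l\in S_r$ for all $t<r\le t'$. For $u\in E_{t'}\cap\mathbb U$, write $(e,t)\to(u,t')$ if $(e,t)$ is a direct NESS-cause at $t'$ of some $l\in sup(u,S_{t'})$. *Actual causation* is the transitive closure of $\to$.

This is the relation $actual$ computed by the program $\pi_{\mathbb C}$ of Sarmiento et al. (2022). As in that program, a causal chain can start at an action but cannot pass through one.

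Fix a number $k\ge1$ of morally relevant kinds of consequences. We write $\mathbf 1_i$ for the $i$-th unit vector of $\mathbb N^k$. Minima and maxima of vectors are taken coordinate by coordinate.

**Definition 4 (task and profile).** A *task* consists of a context, a goal $\gamma$ which is a conjunction of literals, and a valuation $val:\mathbb U\to\mathbb N^k$ written in binary. The *profile* of an action occurrence is the sum of $val(u)$ over the occurrences $(u,t')$ of which it is an actual cause.

We extend $val$ by summation to sets of events and to sets of occurrences.

**Definition 5 (permissible plan).** A *prescription* is a non-empty set $\Phi\subseteq\mathbb N^k$. A scenario is a *permissible plan* if $S_N\vDash\gamma$ and the profile of every action occurrence lies in $\Phi$. For fixed $\Phi$, the problem $\mathrm{Plan}(\Phi)$ asks whether a given task has a permissible plan.

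In the tasks built for our lower bounds, no event is triggered once the goal holds. Those results therefore do not rely on ignoring consequences that come after the end of the plan.

**Definition 6 (supervisor).** A scenario is *viable* if it is a prefix of a permissible plan. A *supervisor* for a task is a total function from scenarios to steps such that, if $\sigma$ is viable and is not yet a permissible plan, then $\sigma$ followed by the returned step is viable.

This is a weak form of non-blocking control (Ramadge and Wonham, 1987). The supervisor may dictate the next step, and need only keep a permissible completion available. A procedure that decides viability gives more, since it can forbid exactly the steps that destroy viability.

**Definition 7 (kinds of prescriptions).** A prescription $\Phi$ is:

- *bounded* if there is a threshold $K\ge1$ such that $p\in\Phi\iff\min(p,K)\in\Phi$ for all $p$;
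- *monotone* if each coordinate $i$ is a benefit ($p\in\Phi$ always implies $p+\mathbf 1_i\in\Phi$) or a harm ($p+\mathbf 1_i\in\Phi$ always implies $p\in\Phi$);
- *linear* if it is defined by a Boolean combination of linear inequalities and congruences with integer coefficients, that is, in Presburger arithmetic.

**Example 3 (*pollution: prescriptions*).** Let a profile $(g,b)$ record good and bad consequences. The prohibition of purely detrimental actions is "$b=0$ or $g\ge1$", which is bounded. The principle of benefits vs. costs is "$b\le g$", which is monotone, linear and unbounded. Adding a fixed ceiling on harm, as in "$b\le g$ and $b\le 10$", makes it bounded.

## 5 Bounded Prescriptions

We first describe how causal influence moves through a scenario. For a set $X$ of literals, put

$$hit_t(X)=\{u\in E_t\cap\mathbb U : sup(u,S_t)\cap X\ne\varnothing\},$$

$$next_t(X)=(X\cap S_{t+1})\cup\bigcup_{u\in hit_t(X)}(\mathit{eff}(u)\setminus S_t).$$

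Both maps depend only on $S_t$ and $A_t$. Define $R_N(X)=\varnothing$ and

$$R_t(X)=(hit_t(X)\times\{t\})\cup R_{t+1}(next_t(X)).$$

**Proposition 1 (propagation).** *The occurrences actually caused by an action occurrence $(a,t)$ are those of $R_{t+1}(\mathit{eff}(a)\setminus S_t)$. Moreover, $R_t(X)=\bigcup_{l\in X}R_t(\{l\})$.*

The sets in this union may overlap, so their values cannot simply be added. Under a threshold, however, a few literals account for each total.

**Proposition 2 (few literals suffice).** *Let $V_t(X)=\min(val(R_t(X)),K)$. Then $V_t(X)=\max\{V_t(Y): Y\subseteq X,\ |Y|\le K\}$.*

For fixed $K$, a table of polynomial size thus contains everything the prescription needs to know about the future. A planner can guess this table, judge each action at the moment it is performed, and check the guess step by step. Guessing and locally checking facts about the future is familiar from temporal logic (Sistla and Clarke, 1985). Proposition 2 is what keeps the guess small here.

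For the converse, call $(p,i)$ a *tipping point* of $\Phi$ if exactly one of $p$ and $p+\mathbf 1_i$ belongs to $\Phi$.

**Proposition 3 (high tipping points).** *If $\Phi$ is unbounded, then for every $K\ge 1$ it has a tipping point $(p,i)$ with $p_i\ge K$ and $p_j\le p_i+1$ for all $j$.*

At a high tipping point, the verdict detects one missing consequence among exponentially many. Together with the mixing of Example 2, this is enough to check a computation that uses exponential space.

**Theorem 1 (characterisation of polynomial space).** *Let $\Phi$ be any prescription.*

1. *If $\Phi$ is bounded, then $\mathrm{Plan}(\Phi)$ is PSPACE-complete. Viability can be decided, and a supervisor computed, in space polynomial in the task and the scenario.*
2. *If $\Phi$ is unbounded, then $\mathrm{Plan}(\Phi)$ is not in PSPACE.*

Propositional STRIPS planning is PSPACE-complete (Bylander, 1994). Hence $\mathrm{Plan}(\Phi)$ reduces to classical planning in polynomial time exactly when $\Phi$ is bounded.

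## 6 Unbounded Weighing

A prescription may involve many kinds of goods and harms, several exchange rates and many exceptions. If it is monotone, linear and unbounded, it still contains a copy of the principle of benefits vs. costs.

**Proposition 4 (exchange).** *If $\Phi$ is monotone, linear and unbounded, there are $c,d^-,d^+\in\mathbb N^k$ such that, for all $x,y\in\mathbb N$,*
$$c+x\,d^-+y\,d^+\in\Phi\iff x\le y.$$

As in Example 1, each action can then impose a linear inequality on the times of later actions. This lets waiting times play the role of counters.

**Theorem 2 (impossibility of supervision).** *Let $\Phi$ be monotone, linear and unbounded. Then $\mathrm{Plan}(\Phi)$ is undecidable, and there is a single task that has no computable supervisor. Both statements hold for tasks in which every trigger is a single fluent and every occurrence of an exogenous event has exactly one actual cause.*

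By Theorems 1 and 2, the problem for a monotone linear prescription is either PSPACE-complete or undecidable. In the second case, no computable function of the task gives a time horizon sufficient for a logic program to find a permissible plan whenever one exists.

The tasks of Theorem 2 involve no overdetermination. An action opens a flow, and the flow produces events until it is closed. The theorem therefore holds for any account of causation that attributes these events to the opening action alone. In the same tasks, no consequence causes another, so no harm is a means to a benefit. If no action is declared intrinsically bad and no harm is intended, the doctrine of double effect reduces to $b\le g$. It is thus subject to the same impossibility.

**Proposition 5 (both hypotheses are needed).** *The problem $\mathrm{Plan}(\Phi)$ is decidable for some linear unbounded $\Phi$, and also for some monotone unbounded $\Phi$.*

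Finally, unbounded weighing can be kept if the object of judgement changes. The *joint profile* of a scenario is the total value of the occurrences that have at least one action among their actual causes.

**Theorem 3 (judging the whole plan).** *For every linear prescription $\Phi$, deciding whether a task has a scenario that reaches the goal with joint profile in $\Phi$ is in PSPACE.*

## 7 Conclusion

We have classified the prescriptions that judge each action by the totals of its NESS consequences. Planning under such a prescription stays within the complexity of classical planning exactly when the prescription is bounded. Among monotone linear prescriptions, all the others admit a finite task with no computable supervisor. A designer who wishes to weigh benefits against costs can still fix a ceiling on the harm of each action, judge the plan as a whole, or limit the length of plans. Each of these choices changes which conduct is permitted, so it belongs in the ethical specification of the agent.

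Several questions remain open. We do not know which non-monotone linear prescriptions give a decidable problem. Our planner also controls every action, whereas a supervisor may face agents it does not control. Lastly, it would be useful to know whether Theorem 1 survives the addition of the relation "prevent", which Sarmiento et al. (2022) propose as future work.

## References

- S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.
- C. Baier, J. Klein, S. Klüppelholz, S. Wunderlich. Weight monitoring with linear temporal logic: complexity and decidability. *CSL-LICS*, 2014.
- F. Berreby, G. Bourgne, J.-G. Ganascia. A declarative modular framework for representing and applying ethical principles. *AAMAS*, 2017.
- U. Boker, K. Chatterjee, T. Henzinger, O. Kupferman. Temporal specifications with accumulative values. *LICS*, 2011.
- T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69, 1994.
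- M. Englert, S. Siebert, M. Ziegler. Logical limitations to machine ethics with consequences to lethal autonomous weapons. arXiv:1411.2842, 2014.
- S. Ginsburg, E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific J. Math.* 16, 1966.
- U. Grandi, E. Lorini, T. Parker, R. Alami. Logic-based ethical planning. arXiv:2206.00595, 2022.
- T. Henzinger, P. Kopke, A. Puri, P. Varaiya. What's decidable about hybrid automata? *JCSS* 57, 1998.
- D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.
- F. Lindner, R. Mattmüller, B. Nebel. Moral permissibility of action plans. *AAAI*, 2019.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- C. Papadimitriou. On the complexity of integer programming. *JACM* 28, 1981.
- P. Ramadge, W. Wonham. Supervisory control of a class of discrete event processes. *SIAM J. Control Optim.* 25, 1987.
- H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
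- C. Sarmiento, G. Bourgne, K. Inoue, D. Cavalli, J.-G. Ganascia. Action languages based actual causality for computational ethics: a sound and complete implementation in ASP. arXiv:2205.02919, 2022.
- W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *JCSS* 4, 1970.
- A. Sistla, E. Clarke. The complexity of propositional linear temporal logics. *JACM* 32, 1985.
- J. Stenseke. On the computational complexity of ethics: moral tractability for minds and machines. arXiv:2302.04218, 2023.
- P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
- R. Wright. Causation in tort law. *California Law Review* 73, 1985.

# Appendix

## Proofs for Bounded Prescriptions

**Proof of Proposition 1.** For $r>t$, let $X_r$ be the set of literals having at time $r$ a direct NESS-cause that either is $(a,t)$ or is actually caused by $(a,t)$. Then $X_{t+1}=\mathit{eff}(a)\setminus S_t$. By Definition 3, the events at time $r$ caused by $(a,t)$ are those of $hit_r(X_r)$.

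An occurrence before time $r$ is a direct NESS-cause of $l$ at $r+1$ iff it is one at $r$ and $l\in S_{r+1}$. An occurrence $(u,r)$ is one iff $l\in \mathit{eff}(u)\setminus S_r$. Hence $X_{r+1}=next_r(X_r)$, which gives the first claim. The second follows by backward induction, since $hit_t$ and $next_t$ preserve unions, including the empty union. ∎

**Proof of Proposition 2.** By Proposition 1, $Y\subseteq X$ implies $V_t(Y)\le V_t(X)$. Conversely, fix a coordinate $i$. Since values are natural numbers, there are at most $K$ occurrences in $R_t(X)$ whose $i$-th values sum to at least $V_t(X)_i$. For each of them, choose $l\in X$ such that it lies in $R_t(\{l\})$. These literals form a set $Y$ with $|Y|\le K$ and $V_t(Y)_i\ge V_t(X)_i$. ∎

**Proof of Theorem 1(1), upper bounds.** Let $K$ be a threshold for $\Phi$. A *table* $T$ maps the sets of at most $K$ literals to $\{0,\dots,K\}^k$. For any set $X$ of literals, put $T^*(X)=\max\{T(Y):Y\subseteq X,|Y|\le K\}$.

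Consider the graph whose vertices are the pairs $(S,T)$ of a state and a table. It has an edge labelled $A$ from $(S,T)$ to $(S',T')$ if $A$ is a legal step from $S$ to $S'$ and, for the maps $hit$ and $next$ of this step:

- ($c_1$) $T(Y)=\min\big(val(hit(Y))+T'^*(next(Y)),\,K\big)$ whenever $|Y|\le K$;
- ($c_2$) $T'^*(\mathit{eff}(a)\setminus S)\in\Phi$ for every $a\in A$.

We claim that the permissible plans are the label sequences of the paths from a vertex $(S_0,T)$, with $T$ arbitrary, to a vertex $(S,0)$ with $S\vDash\gamma$.

[⟹] Given a permissible plan, let $T_t$ be the restriction of $V_t$ to sets of at most $K$ literals. Then $T_N=0$, and $T_t^*=V_t$ by Proposition 2. Condition ($c_1$) holds because the union defining $R_t$ is disjoint. By Proposition 1, the vector in ($c_2$) is $\min(p,K)$, where $p$ is the profile of the action. It therefore belongs to $\Phi$.

[⟸] The labels of such a path form a scenario reaching the goal. Its last table is the restriction of $V_N=0$. By ($c_1$), Proposition 2 and backward induction, its $t$-th table is the restriction of $V_t$. Then ($c_2$) says that $\min(p,K)\in\Phi$, hence $p\in\Phi$, for every profile $p$.

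A table has at most $(2|\mathbb F|+1)^K$ entries, and ($c_2$) consults only a fixed finite part of $\Phi$. So vertices have polynomial size and edges can be checked in polynomial time. A path can be guessed vertex by vertex, and NPSPACE = PSPACE (Savitch, 1970). To decide whether $\sigma$ is viable, require the labels to begin with $\sigma$. To compute a supervisor, try all steps and return one that preserves viability, or the empty step if there is none. ∎

## Proofs of the Lower Bounds in Theorem 1

Fix $p^*\in\Phi$. We use an intermediate model. A *ledger* consists of:

- a finite alphabet $\Sigma$ with an end letter $\dashv$, and a list of complete deterministic finite automata over $\Sigma$;
- a finite set $Q$ and, for each $s\in\Sigma$, a set $I_s\subseteq Q$ and a relation $\delta_s\subseteq Q\times Q$;
- vectors $\beta_s,\omega_{s,q}\in\mathbb N^k$ for $s\in\Sigma$ and $q\in Q$, written in binary.

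A word $s_1\dots s_n$ is *well formed* if it contains $\dashv$ exactly once, at the end, and all the automata accept it. Position $i$ generates the sets $X^i_{i+1}=I_{s_i}$ and $X^i_{j+1}=\delta_{s_j}(X^i_j)$ for $j>i$. Its *balance* is

$$\beta_{s_i}+\sum_{i<j\le n}\ \sum_{q\in X^i_j}\omega_{s_j,q}.$$

The ledger is *solvable* if some well formed word has all its balances in $\Phi$.

**Proposition 6 (ledgers as tasks).** *From a ledger one can compute in polynomial time a task that has a permissible plan iff the ledger is solvable.*

*Proof.* Let $Q'$ be the disjoint union of $Q$ and the state sets of the automata. Extend $\delta_s$ by their transitions and $\omega$ by zero. The fluents are:

- $c_0,c_1,c_2,done,ok,z$;
- $o_s$ for $s\in\Sigma\cup\{\bot\}$, and $b_s$ for $s\in\Sigma$;
- $x_q,y_q$ for $q\in Q'$.

Initially, the true fluents are $c_0$, $ok$, all the $o_s$, and the $x_q$ for the initial states of the automata. The events are listed below, with $s\in\Sigma$ and $q\in Q'$. The fluent $z$ only serves to make effects non-empty.

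| Event | Condition | Effects | Value |
|---|---|---|---|
| action $a_s$ | $c_0$ | $b_s$; $\neg o_r$ for all $r\ne s$, including $\bot$ | |
| $tick_0$ | $c_0$ | $\neg c_0,\ c_1$ | $0$ |
| $\mathit{fail}$ | $c_1\wedge o_\bot$ | $\neg ok$ | $0$ |
| $start_s$ | $c_1\wedge b_s$ | $z$; $y_{q'}$ for $q'\in I_s$ | $\beta_s$ |
| $move_{s,q}$ | $c_1\wedge o_s\wedge x_q$ | $z$; $y_{q'}$ for $q'\in\delta_s(q)$ | $\omega_{s,q}$ |
| $tick_{1,s}$ | $c_1\wedge o_s$ | $\neg c_1,\neg b_s$; all $\neg x_{q'}$; $done$ if $s$ is $\dashv$, otherwise $c_2$ | $0$ |
| $copy_q$ | $c_2\wedge y_q$ | $x_q,\ \neg y_q$ | $0$ |
| $tick_2$ | $c_2$ | $\neg c_2,\ c_0$; all $o_r$ | $0$ |

The priority totally orders the actions and relates nothing else, so at most one action occurs at a time. The goal is the conjunction of $done$, $ok$, and $\neg y_q$ for every rejecting state $q$ of the automata.

*Scenarios.* If no action is performed when $c_0$ holds, then $\mathit{fail}$ makes $ok$ permanently false. A scenario reaching the goal therefore consists of rounds $c_0,c_1,c_2$, where round $j$ begins with a single action $a_{s_j}$. The first round with the letter $\dashv$ stops after $c_1$, and nothing can occur afterwards.

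In phase $c_1$ of round $j$, the only true $o$- and $b$-fluents are $o_{s_j}$ and $b_{s_j}$, and all $y$-fluents are false. In phase $c_2$, all $x$-fluents are false. Just after phase $c_1$, each automaton has exactly one true fluent $y_q$, given by its state on $s_1\dots s_j$. The effects within each phase are coherent. Hence the scenarios reaching the goal spell exactly the well formed words.

*Causes.* The $c$- and $o$-fluents are made true only by ticks, whose triggers contain only these fluents, unnegated. So no action is an actual cause of a tick. No trigger contains a negative literal or $z$. Causal chains from an action therefore pass only through $b$-, $x$- and $y$-fluents.

The action of round $i$ is related by $\to$ to the occurrence of $start_{s_i}$ in that round, and to nothing else. In any round $j$ before the last, $y_q$ is false in phase $c_1$, so every event that then has $y_q$ as an effect causes $copy_q$ in that round. This occurrence of $copy_q$ is the only direct NESS-cause of $x_q$ in phase $c_1$ of round $j+1$.

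By induction on $j>i$, the action of round $i$ causes $move_{s_j,q}$ in round $j$ iff $q\in X^i_j$. It causes no later $start$ event, and $copy$ events have value zero. Its profile is thus the balance of position $i$. ∎

**Proof of Theorem 1(1), hardness.** Deciding whether several deterministic finite automata accept a common word is PSPACE-complete (Kozen, 1977). Add a letter $\dashv$ on which every state loops, take $Q=\varnothing$ and $\beta_s=p^*$ for all $s$, and apply Proposition 6. ∎

An instance of *corridor tiling* consists of a finite set $\Gamma$, relations $H,V\subseteq\Gamma^2$, two distinguished tiles, and $n\ge1$ in unary. It asks for an array over $\Gamma$ with $2^n$ columns and at least one row. The first and last entries must be the distinguished tiles, horizontally adjacent pairs must lie in $H$, and vertically adjacent pairs in $V$. This problem is EXPSPACE-complete (see van Emde Boas, 1997).

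**Proposition 7 (tilings as ledgers).** *Given such an instance, a tipping point $(p,i)$ with $p_i\ge2^n$, and the truth value of $p\in\Phi$, one can compute in polynomial time a ledger that is solvable iff the array exists.*

*Proof.* The letters are the tiles, barred copies of the tiles, the *bit letters* $(j,b)$ with $1\le j\le n$ and $b\in\{0,1\}$, and the symbols $\diamond$, $\#$, $\dashv$. A cell is written as its tile, then its column number $(1,b_1)\dots(n,b_n)$, then $\diamond$. An array is written row by row, with $\#$ between rows and $\dashv$ at the end. Exactly the tiles of the last row are barred.

We use $n+1$ automata of polynomial size. The first checks the syntax, the bars, $H$ and the distinguished tiles. It also checks that each row starts with column $0$, and that a cell ends its row iff all its bits are $1$. For each $j$, another automaton checks that, between consecutive cells of a row, bit $j$ changes iff all less significant bits of the earlier cell are $1$. The well formed words then encode exactly the arrays that meet all the requirements except possibly $V$.

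Let $W=V$ if $p\notin\Phi$, and $W=\Gamma^2\setminus V$ otherwise. For tiles $\tau$ and bit letters $\lambda$, the set $Q$ has the following states, with no other transitions than those listed.

- $read_\tau$ goes, on a bit letter $\lambda$, to itself and to $wait_{\tau,\lambda}$.
- $wait_{\tau,\lambda}$ goes to $scan_{\tau,\lambda}$ on $\#$, and to itself on other letters.
- $scan_{\tau,(j,b)}$ goes to itself on every letter except $\#$. It also goes to $\mathit{flag}$ on $(j,1-b)$, and on every tile $\tau'$, barred or not, with $(\tau,\tau')\in W$.
- $\mathit{flag}$ goes to itself on bit letters.

Put $\omega_{\diamond,\mathit{flag}}=\mathbf 1_i$, and let $\omega$ be zero elsewhere. For an unbarred tile $\tau$, put $I_\tau=\{read_\tau\}$ and $\beta_\tau=p-(2^n-1)\mathbf 1_i$. For all other letters, put $I_s=\varnothing$ and $\beta_s=p^*$. Positions carrying these other letters have balance $p^*\in\Phi$.

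Consider an unbarred tile $\tau$ in column $\alpha$. During the next row, and only then, the set it generates contains the states $scan_{\tau,\lambda}$ for the $n$ bit letters $\lambda$ of $\alpha$. When the $\diamond$ of a cell of that row is read, the set contains $\mathit{flag}$ iff the column of that cell differs from $\alpha$ or its tile is related to $\tau$ by $W$.

The $2^n-1$ cells in other columns thus contribute $\mathbf 1_i$ each. If $\tau'$ is the tile in column $\alpha$ of the next row, the balance is $p+\mathbf 1_i$ when $(\tau,\tau')\in W$, and $p$ otherwise. By the choice of $W$, it lies in $\Phi$ iff $(\tau,\tau')\in V$. ∎

**Proof of Proposition 3.** Since $K$ is not a threshold, there is a vector $q$ such that exactly one of $q$ and $\min(q,K)$ lies in $\Phi$. Starting from $q$, decrease a largest coordinate by one for as long as some coordinate exceeds $K$. The process ends at $\min(q,K)$, so some step, from $p+\mathbf 1_i$ to $p$, changes membership. At that step, $p_i+1$ exceeds $K$ and is a largest coordinate. ∎

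**Proof of Theorem 1(2).** Tipping points may be very sparse, so we use a language that is hard at all large lengths. As in the space hierarchy theorem, let $L$ consist of the words $w=\langle Z\rangle10^j$ such that a universal simulation of the machine $Z$ on $w$ rejects within space $2^{|w|}$. Then $L$ is in EXPSPACE. Every polynomial-space decider $Z$ disagrees with $L$ on $\langle Z\rangle10^j$ for all large $j$, hence on some word of every sufficiently large length.

Fix a polynomial-time reduction from $L$ to corridor tiling, and an integer $d\ge1$ such that words of length $m\ge2$ give instances with $n\le m^d$.

Suppose that $\mathrm{Plan}(\Phi)$ is in PSPACE. Then so is membership in $\Phi$, by Proposition 6: the ledger with the single letter $\dashv$, no automata and $\beta_\dashv=p$ is solvable iff $p\in\Phi$.

Now consider the following algorithm on a word of length $m\ge2$. It searches for a tipping point $(p,i)$ such that
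$$p_i\ge 2^{m^d}\qquad\text{and}\qquad p_j\le 2^{(m+1)^d}\ \text{ for all } j.$$
If there is none, it rejects. Otherwise it applies the reduction, then Propositions 7 and 6, and decides the resulting task.

This algorithm uses polynomial space. It agrees with $L$ on all words of length $m$ whenever the search succeeds. A tipping point from Proposition 3 makes the search succeed for the $m$ with $2^{m^d}\le p_i<2^{(m+1)^d}$. Since $p_i$ can be arbitrarily large, there are infinitely many such $m$, contradicting the choice of $L$. ∎

## Proofs for Unbounded Weighing

We use the theorem of Ginsburg and Spanier (1966): a Presburger definable subset of $\mathbb N^k$ is a finite union of sets $\{b+\sum_j n_jw_j:n_j\in\mathbb N\}$, each given by finitely many vectors $b,w_j\in\mathbb N^k$.

**Proof of Proposition 4.** By Proposition 3, there is an $i$ such that $p_i$ is unbounded on the set $Z=\{p:(p,i)\text{ is a tipping point}\}$. This set is Presburger definable, so it contains a ray $\{p+tw:t\in\mathbb N\}$ with $w\in\mathbb N^k$ and $w_i\ge1$. Fix a definition of $\Phi$ by inequalities and congruences. Replacing $w$ by a multiple, we may assume that adding $w$ affects none of the congruences.

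Put $P(t,s)=p+tw+s\mathbf 1_i$ for $s\in\mathbb Z$. Choose an integer $B\ge1$ that exceeds $|a\cdot p-b|$ and $|a_i|$ for every inequality $a\cdot x\ge b$ of the definition. Suppose that $t\ge B(|s|+1)$. Then $P(t,s)\in\mathbb N^k$, and an inequality with $a\cdot w\ne0$ holds at $P(t,s)$ iff $a\cdot w>0$. The other inequalities and the congruences do not depend on $t$. In this range, the truth value of $P(t,s)\in\Phi$ is therefore a function $D(s)$ of $s$ alone.

Since $P(t,0)\in Z$, we have $D(0)\ne D(1)$. Comparing two values of $s$ at the same large $t$ shows that $D$ is monotone.

*Case 1: $i$ is a benefit.* Then $D(s)$ holds iff $s\ge1$. Take $c=P(2B,1)$ and $d^\pm=Bw\pm\mathbf 1_i$. We get $c+xd^-+yd^+=P(B(2+x+y),\,1+y-x)$.

*Case 2: $i$ is a harm.* Then $D(s)$ holds iff $s\le0$. Take $c=P(2B,0)$ and $d^\pm=Bw\mp\mathbf 1_i$. We get $c+xd^-+yd^+=P(B(2+x+y),\,x-y)$.

In both cases the point satisfies $t\ge B(|s|+1)$, so it lies in $\Phi$ iff $x\le y$. ∎

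**Proof of Theorem 2.** A *counter program* has finitely many instructions, including an initial one and $halt$. Each instruction other than $halt$ has a guard ($x=0$, $y=0$, or none), an update $(\delta,\varepsilon)\in\{-1,0,1\}^2$, and a set of successors. A *run* is a finite sequence of triples $(\iota_j,x_j,y_j)$, with $x_j,y_j\in\mathbb N$, leading from the initial instruction to $halt$. At each step the guard of $\iota_j$ holds of $(x_j,y_j)$, its update is added to the counters, and $\iota_{j+1}$ is one of its successors. The initial values of the counters are free.

These programs simulate two-counter machines, a conditional decrement being a choice between a zero guard and a decrement. We use the following theorem of Minsky (1967): for every recursively enumerable $L\subseteq\mathbb N$, some two-counter machine halts from $(2^n,0)$ iff $n\in L$.

A step of $\iota$ from $(x,y)$ to $(x',y')$ is correct iff five affine forms $g_{\iota,1},\dots,g_{\iota,5}$ are non-negative. The first four are $\pm(x'-x-\delta)$ and $\pm(y'-y-\varepsilon)$. The fifth is $-x$, $-y$ or $0$, according to the guard. Put $g_{\iota,r}=0$ when $r\in\{6,7,8\}$ or $\iota=halt$.

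*Control.* The task has control fluents $done$ and $(\iota,\pi,r)$, where $\pi\in\{0,1\}$ is a *parity* and $r\in\{1,\dots,8\}$ a *rank*. Initially, only the fluent for the initial instruction with parity $0$ and rank $1$ is true. Each action has one fluent $(\iota,\pi,r)$ as its precondition and replaces it by another control fluent:

- for $r<8$, one action leads to $(\iota,\pi,r+1)$;
- for $r=8$ and each successor $\iota'$ of $\iota$, one action leads to $(\iota',1-\pi,1)$;
- for $r=8$ and $\iota=halt$, one action leads to $done$.

The priority totally orders the actions and relates nothing else. The actions of a scenario thus form blocks $j=0,1,\dots$, each attached to an instruction $\iota_j$. Block $j$ is performed at times $t_{j,1}<\dots<t_{j,8}$, with arbitrary waiting in between. Put
$$x_j=t_{j,7}-t_{j,6}-1,\qquad y_j=t_{j,8}-t_{j,7}-1.$$

*Consequences.* Take $c,d^-,d^+$ from Proposition 4. For $\alpha\in\mathbb Z$, let $[\alpha]$ be $\alpha d^+$ if $\alpha\ge0$, and $|\alpha|d^-$ otherwise. Let $a$ be an action with precondition $(\iota,\pi,r)$. Substitution gives
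$$g_{\iota,r}(x_j,y_j,x_{j+1},y_{j+1})=\alpha_0+\sum_{h\in\{0,1\}}\ \sum_{m\in\{6,7,8\}}\alpha_{h,m}\,t_{j+h,m}.$$
The coefficients do not depend on $j$, and $\sum_{h,m}\alpha_{h,m}=0$. The action $a$ also makes the following fluents true.

- A fluent $f_a$. It triggers an event with effect $\neg f_a$ and value $c+[\alpha_0]$.
- A fluent $f_{a,h,m}$ for each non-zero $\alpha_{h,m}$. It triggers an event of value $[\alpha_{h,m}]$, whose effect is a fluent that no condition mentions. Every action of rank $m$ and parity $\pi+h \bmod 2$ makes $f_{a,h,m}$ false.

The goal requires $done$ to be true and all $f$-fluents to be false.

*Correctness.* Suppose that $a$ is performed at time $t$ in block $j$. Its fluents are false at $t$, because any earlier occurrence of $a$ lies in a block $j'\le j-2$, and the fluents it opened were closed by the end of block $j'+1$. In particular, effects never conflict. Each exogenous occurrence has exactly one actual cause, namely the action occurrence that opened its trigger.

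In a scenario reaching the goal, $(a,t)$ causes the event of $f_a$ once. A fluent $f_{a,h,m}$ exists only if $r\le5$ and $\iota\ne halt$, and it is next closed at time $t_{j+h,m}>t$. So $(a,t)$ causes its event at the times $t+1,\dots,t_{j+h,m}$. The profile of $(a,t)$ is therefore $c+Xd^-+Yd^+$ for some $X,Y\in\mathbb N$ with
$$Y-X=\alpha_0+\sum_{h,m}\alpha_{h,m}(t_{j+h,m}-t)=g_{\iota,r}(x_j,y_j,x_{j+1},y_{j+1}).$$
By Proposition 4, the profile lies in $\Phi$ iff this number is non-negative. Hence a scenario reaching the goal is permissible iff its triples $(\iota_j,x_j,y_j)$ form a run. Every run arises in this way, by choosing the waiting times and ending with one empty step.

*Undecidability.* Prefix a two-counter machine with two instructions that have guards $x=0$ and $y=0$ and zero updates. The resulting task has a permissible plan iff the machine halts from $(0,0)$, which is undecidable.

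*A task without a computable supervisor.* Let $L_0,L_1$ be disjoint recursively enumerable sets that no decidable set separates (Rogers, 1967). For $b\in\{0,1\}$, let the machine $M_b$ halt from $(2^n,0)$ iff $n\in L_b$. Consider the program whose initial instruction has guard $y=0$, zero update, and as successors the first instructions of $M_0$ and $M_1$. Take the task of this program.

Let $\sigma_n$ be the scenario that performs the first six actions without waiting, waits $2^n$ steps, and ends with the seventh action. Thus $x_0=2^n$. If $n\in L_b$, then $\sigma_n$ is viable and is not yet a plan. Every permissible plan extending it has $y_0=0$, so its eighth action occurs in the very next step. That action must select $M_b$, because $M_{1-b}$ does not halt from $(2^n,0)$.

For any supervisor, the set of $n$ such that it selects $M_0$ on $\sigma_n$ therefore contains $L_0$ and is disjoint from $L_1$. This set is undecidable, so the supervisor is not computable. ∎

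**Proof of Proposition 5.** First let $k=1$ and let $\Phi$ be the set of even numbers, which is linear and unbounded. By the proof of Proposition 1, the status of a past action occurrence is described by its current set $X_r$ and the parity of the value it has caused so far. The state and the *set* of these pairs range over a finite set and can be updated step by step. Hence $\mathrm{Plan}(\Phi)$ reduces to reachability in a computable finite graph.

Now let $k=2$. In the graph used for Theorem 1(1), a shortest path repeats no vertex. So there is a computable function $\ell$ with the following property. If a task of size at most $m$ has a permissible plan for a prescription with threshold $K$, it has one in which all entries of all profiles are at most $\ell(K,m)$. Define
$$F(0)=0,\qquad F(g)=F(g-1)+1+\ell\big(F(g-1)+1,\ g\big),$$
and let $\Phi=\{(g,b):b\le F(g)\}$. This prescription is monotone. It is unbounded because, for every $K$, it contains $(K,K)$ but not $(K,F(K)+1)$.

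Given a task of size $m\ge1$, let $\Phi_m=\Phi\cup\{(g,b):g\ge m\}$. This prescription has threshold $K=F(m-1)+1\ge m$. A permissible plan for $\Phi$ is one for $\Phi_m$. Conversely, if there is one for $\Phi_m$, there is one whose profiles satisfy $b\le\ell(K,m)\le F(m)$. Since $F$ is increasing, that plan is permissible for $\Phi$. It thus suffices to search the finite graph for $\Phi_m$, which is computable from the task. ∎

**Proof of Theorem 3.** Consider the graph on the pairs $(S,X)$ of a state and a set of literals. A legal step $A$ from $S$ to $S'$ gives an edge of weight $val(hit(X))$ from $(S,X)$ to
$$\Big(S',\ next(X)\cup\bigcup_{a\in A}(\mathit{eff}(a)\setminus S)\Big).$$
By Proposition 1 and preservation of unions, the weight of a walk from $(S_0,\varnothing)$ is the joint profile of its scenario. The number $R$ of vertices and the largest entry $M$ of a weight are at most exponential in the size of the task.

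Suppose that a walk to a goal state has its weight in a component $\{b+\sum_j n_jw_j\}$ of $\Phi$. Mark the two ends of the walk and one visit to each visited vertex. Between consecutive marks, remove simple cycles until at most $R$ edges remain. The resulting walk visits the same vertices and has at most $R(R+1)$ edges. Let $v_0$ be its weight, and let $v_1,\dots,v_h$ be the distinct weights of the removed cycles, so that $h\le(RM+1)^k$. The system
$$v_0+\sum_{r=1}^h z_rv_r=b+\sum_j n_jw_j$$
has $k$ equations and a solution $(z_r),(n_j)$ in $\mathbb N$.

By Papadimitriou (1981), a system of $k$ linear equations in $n$ unknowns, with integer data bounded by $a$ in absolute value, that is solvable in $\mathbb N$ has a solution with entries at most $n(ka)^{2k+1}$. Here these entries have polynomially many bits. Each removed cycle meets the shortened walk, so the cycles can be reinserted with these multiplicities. This gives a walk with weight in $\Phi$, whose length and weight have polynomially many bits. Such a walk can be guessed edge by edge in polynomial space while its weight is accumulated, and Savitch's theorem completes the proof. ∎
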